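# A Complexity Dichotomy for an Implicit Complementarity Problem with a Fixed Five-Point Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Hong tested their modulus-based multisplitting methods on two five-point matrices with the obstacle $m(u)=u^3$, which their convergence theory does not cover. We determine how far any efficient method can go on such problems. Fix a rational five-point stencil that generates $P$-matrices, and let the vector $q$ be the only input. For a class of componentwise obstacles that includes $u^3$ and $\lambda u$ with $\lambda>1$, solvability is NP-complete if the stencil couples both coordinate directions and has off-diagonal coefficients of both signs. For every other such stencil it is decidable in polynomial time. Under the Exponential Time Hypothesis, the optimal running time in the hard case is $2^{\Theta(n)}$ for $n$ unknowns, up to a factor polynomial in the input length. Under the same hypothesis, for the second test matrix with the cubic obstacle and six prescribed values for the entries of $q$, finding a vector with residual at most one in a solvable instance takes time $2^{\Theta(\sqrt n)}$.

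**AMS subject classifications:** 90C33, 65Y20, 68Q17

**Key words:** Implicit complementarity problem, five-point matrix, modulus-based multisplitting, NP-completeness, lower bound.

## 1. Introduction

Implicit complementarity problems describe obstacle problems in which the obstacle depends on the solution [14]. The modulus-based splitting methods of Bai [1] were carried over to this setting by Hong & Li [11], and analysed further by Wang, Cao & Shi [16]. Building on Bai & Zhang [2], Li & Hong [13] obtained modulus-based synchronous multisplitting (MSM) methods for parallel computers.

The problem, denoted by ICP$(q,M)$, is to find $u\in\mathbb R^n$ with

$$u-m(u)\ge0,\qquad Mu+q\ge0,\qquad (u-m(u))^T(Mu+q)=0. \tag{1.1}$$

The theory in Ref. [13] assumes a global bound $|m(u)-m(v)|\le N|u-v|$, and its condition for $H_+$-matrices requires in particular that $\rho(N)<1$. However, both experiments there use $m(u)=(u_i^3)$, which satisfies no such bound. The first uses the five-point Laplacian, and the second a five-point matrix with off-diagonal entries $-1.5$ and $0.5$. The methods perform well on both, so one may ask whether the theory can be extended to these two problems with arbitrary $q$.

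Existing hardness results do not decide this. Chung [4] proved that the linear complementarity problem is NP-complete, and Sumita, Kakimura & Makino [15] proved strong NP-hardness with two nonzero entries per row. Related results for absolute value equations are surveyed in Ref. [10]. All of these reductions build the matrix from the instance, whereas here the matrix is prescribed by the mesh size.

In this article, we classify all rational constant-coefficient five-point stencils that generate $P$-matrices, for componentwise obstacles satisfying Assumption (A) below. The two test problems lie on opposite sides of the classification. The first is solvable in polynomial time. For the second, no splitting, choice of parameters or polynomial number of processors gives a polynomial-time method for all $q$, unless P = NP. These are worst-case statements in the bit model, and do not concern the particular $q$ tested in Ref. [13].

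Section 2 collects notation and known lemmas. Section 3 treats the tractable stencils, and Section 4 proves hardness for all the others. In Section 5, we show that the second test problem remains hard for bounded data and a fixed residual tolerance, even on instances where the MSM method converges locally.

## 2. Preliminaries

Inequalities, absolute values, maxima and minima are taken componentwise, and $\mathbf 1$ is the vector of ones. A $P$-matrix has positive principal minors. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An $H_+$-matrix has positive diagonal and satisfies $\langle A\rangle^{-1}\ge0$. Every $H_+$-matrix is a $P$-matrix and satisfies $|A^{-1}|\le\langle A\rangle^{-1}$ [6,7].

Fix a rational *stencil* $(d,a_W,a_E,a_S,a_N)$, and let $e_1=(1,0)$ and $e_2=(0,1)$. For a finite set $U\subset\mathbb Z^2$, define

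$$(M_Uz)_v=dz_v+a_Wz_{v-e_1}+a_Ez_{v+e_1}+a_Sz_{v-e_2}+a_Nz_{v+e_2},\qquad v\in U,$$

with $z=0$ outside $U$. In (1.1) we take $M=M_{V_p}$, where $V_p=\{1,\dots,p\}^2$ and $n=p^2$. We call the stencil

- *admissible* if every $M_{V_p}$, and hence every $M_U$, is a $P$-matrix;
- *mixed* if $a_W,a_E,a_S,a_N$ include a positive and a negative number;
- *two-dimensional* if $(a_W,a_E)\ne(0,0)$ and $(a_S,a_N)\ne(0,0)$.

The obstacle is $m(u)_v=\mu(u_v)$ for a fixed function $\mu$. We write $g(t)=t-\mu(t)$.

**Assumption (A).** *The function $g$ is continuous, its zeros form a nonempty finite set of rational numbers, and it changes sign from positive to negative at its largest zero $\tau$.*

Thus $g<0$ on $(\tau,\infty)$ and $g>0$ on $(\tau-\delta,\tau)$ for some rational $\delta>0$. Both $\mu(t)=t^3$ and $\mu(t)=\lambda t$ with $\lambda>1$ satisfy (A). Let $\kappa$ be the number of zeros of $g$. The input is $q\in\mathbb Q^n$, and $\ell$ denotes the bit length of an input. The Exponential Time Hypothesis (ETH) states that 3-SAT with $k$ variables cannot be decided in time $O(2^{ck})$, for some $c>0$.

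**Lemma 2.1** ([6]). *Let $A$ be a $P$-matrix.*

1. *If $z_i(Az)_i\le0$ for all $i$, then $z=0$.*
2. *For all $b$ and $q$, exactly one $u$ satisfies $u\ge b$, $Au+q\ge0$ and $(u-b)^T(Au+q)=0$.*
3. *If the off-diagonal entries of $A$ are nonpositive, then $A^{-1}\ge0$ and this $u$ is the least element of $\{x\ge b: Ax+q\ge0\}$. It can therefore be found by linear programming.*

Subset Sum asks whether given positive integers $c_1,\dots,c_k,T$ satisfy $\sum_i c_i\xi_i=T$ for some $\xi\in\{0,1\}^k$. The reduction in Ref. [5, §34.5.5] uses two numbers per variable and per clause. With the sparsification lemma [12], it gives the following.

**Lemma 2.2** ([5,12]). *Subset Sum is NP-complete, and under ETH it cannot be decided in time $2^{o(k)}\ell^{O(1)}$.*

**Lemma 2.3** ([3], reduction to Grid Embedded SAT). *A 3-SAT formula with $k$ clauses can be transformed in polynomial time into an equisatisfiable CNF formula with at most three literals per clause and three occurrences per variable, together with a drawing of its incidence graph in an $O(k)\times O(k)$ grid. Vertices are drawn as distinct grid points and edges as internally disjoint grid paths.*

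## 3. Polynomial-Time Methods

At each node, a solution of (1.1) either takes a value that is a zero of $g$ or satisfies $(Mu+q)_v=0$. For an admissible stencil, choosing one of these $\kappa+1$ alternatives at every node determines a unique rational vector, which can be computed and tested in polynomial time. Hence solvability belongs to NP and can be decided in time

$$(\kappa+1)^n\,\ell^{O(1)}. \tag{3.1}$$

There are three cases in which enumeration is unnecessary. The second uses the classical least-element argument [6,14], and the third is similar to the dynamic programming of Gärtner & Sprecher [8].

**Theorem 3.1.** *Assume (A). If an admissible stencil is not mixed or not two-dimensional, then in polynomial time one can find a solution of ICP$(q,M)$ or determine that none exists.*

*Proof.* (i) Suppose that the off-diagonal coefficients are nonnegative. Every solution satisfies $u\le\tau\mathbf 1$, so $0\le Mu+q\le\tau M\mathbf 1+q$. The problem is therefore solvable exactly when $\tau\mathbf 1$ is a solution.

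(ii) Suppose that they are nonpositive. Start with $b=-M^{-1}q-\mathbf 1$ and repeat the following steps.

*Step 1.* Compute the vector $u$ of Lemma 2.1(2).

*Step 2.* If some $u_v>\tau$, report that there is no solution. If all $g(u_v)\ge0$, return $u$.

*Step 3.* Wherever $g(u_v)<0$, replace $b_v$ by the smallest zero of $g$ above $u_v$.

Since $M^{-1}\ge0$, every $x$ with $Mx+q\ge0$ lies strictly above the initial $b$. If a solution $u^*$ satisfies $u^*\ge b$, then $u^*\ge u$ by Lemma 2.1(3), and Step 3 preserves $u^*\ge b$. A negative answer is therefore correct.

If $u$ is returned and $(Mu+q)_v>0$, then $u_v=b_v$. This bound must have been raised, so it is a zero of $g$. Hence $u$ solves (1.1). Each pass raises a bound to a larger zero, so Step 3 is executed at most $\kappa n$ times.

(iii) If the stencil is not two-dimensional, the problem separates into tridiagonal problems on $\{1,\dots,p\}$. Call a node an *anchor* when it is assigned a zero of $g$, and add anchors $0$ and $p+1$ with value $0$. The positions and values of two consecutive anchors determine all values between them, through the equations $(Mu+q)_v=0$.

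Of these $O(p^2)$ segments, retain those with $g\ge0$ at all interior nodes. Join a segment ending at an anchor $j$ to a segment starting there, with the same value, if the resulting $(Mu+q)_j$ is nonnegative. Solutions are given by the chains of segments from $0$ to $p+1$, and graph search finds such a chain if there is one. □

## 4. Complexity Theory

In this section we assume (A), and the stencil is admissible, mixed and two-dimensional. Some horizontal and some vertical coefficient then have opposite signs. After dividing by $d$ and applying a symmetry of the square, we may assume

$$d=1,\qquad a_W<0<a_S. \tag{4.1}$$

Let $R=1+|a_W|+|a_E|+|a_S|+|a_N|$, let $\Delta$ be a common denominator of the coefficients, and put $\Gamma_j=(\Delta R)^j$. A nonzero minor of order at most $j$ has modulus in $[\Delta^{-j},R^j]$. By Cramer's rule,

$$\text{if } |C|\le j,\ \text{every nonzero entry of } M_C^{-1}\text{ has modulus in }[\Gamma_j^{-1},\Gamma_j]. \tag{4.2}$$

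We use the auxiliary *reversed problem* RP$(U,f)$:

$$z\ge0,\qquad w:=f-M_Uz\ge0,\qquad z^Tw=0.$$

The first lemma shows that $q$ alone can cut an arbitrary subset out of the mesh.

**Lemma 4.1.** *Given $U\subset V_{p-2}$ and $f\in\mathbb Q^U$, one can compute $q\in\mathbb Q^{V_p}$ such that the solutions of ICP$(q,M)$ are in bijection with those of RP$(U,f)$. The time is polynomial in $p$ and the bit length of $f$.*

*Proof.* Number the horizontal mesh lines from the top, so that $U$ avoids lines 1 and 2. Put $a=a_S$, $F=\|f\|_\infty$, $\Gamma=\Gamma_n$ and

$$L=\lceil nR\Gamma(F+2R/a)\rceil+1.$$

Define $\hat f=f$ on $U$, $\hat f=0$ on line 1, and $\hat f=L^j$ at the remaining nodes of line $j\ge2$.

Suppose first only that $z\ge0$ and $w=\hat f-Mz\ge0$. The rows of line 1 read $Bz^{(1)}+az^{(2)}\le0$, where $B$ is a $P$-matrix and $z^{(j)}$ is the restriction of $z$ to line $j$. Lemma 2.1(1) gives $z^{(1)}=0$, and then $z^{(2)}=0$.

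Let $\zeta_j$ be the maximum of $z$ on the first $j$ lines. For $2\le j<p$, the rows of line $j$ give $a\zeta_{j+1}\le L^j+R\zeta_j$. Since $L\ge2R/a$, induction yields

$$\zeta_j\le(2/a)L^{j-1},\qquad j\le p. \tag{4.3}$$

Now suppose also that $z^Tw=0$. We show by downward induction on $j=p,\dots,3$ that $z$ vanishes outside $U$ on line $j$. Let $C$ be the support of $z$ on lines $j+1,\dots,p$. By the induction hypothesis, $C\subset U$. The equations $w_C=0$ and (4.2) bound $z_C$ by $n\Gamma(F+R\zeta_j)$, so this number bounds all of $z$. At a node $v\notin U$ of line $j$, we obtain

$$w_v\ge L^j-nR\Gamma\big(F+(2R/a)L^{j-1}\big)>0.$$

Hence $z_v=0$. The restriction of $z$ to $U$ therefore solves RP$(U,f)$.

Conversely, a solution of RP$(U,f)$ is bounded by $n\Gamma F$. Its extension by zero has $w=0$ on line 1, and $w_v\ge L^2-nR\Gamma F>0$ at the other nodes outside $U$. It therefore solves RP$(V_p,\hat f)$.

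Finally, put

$$\epsilon=\frac{a\delta}{4L^p},\qquad q=\epsilon\hat f-\tau M\mathbf 1,\qquad u=\tau\mathbf 1-\epsilon z,$$

so that $Mu+q=\epsilon w$. If $u$ solves ICP$(q,M)$, or if $z$ solves RP$(V_p,\hat f)$, then $z,w\ge0$. By (4.3), every $u_v$ then lies in $(\tau-\delta,\tau]$. On this interval $g\ge0$, with equality only at $\tau$, so the two complementarity conditions coincide. □

Next we encode Subset Sum on a tree in the mesh. Testing a sum by two opposite inequalities is a standard device [4,10]. The difficulty here is that the couplings cannot be changed, so each binary choice normally alters the weights of all the others. We avoid this by representing a choice by two mirror-image arms, whose total contribution to the Schur complement is the same in both states.

**Lemma 4.2.** *From a Subset Sum instance with $k$ numbers, one can compute in polynomial time a set $U\subset V_{6s+2}$, where $s=\lceil\sqrt k\rceil$, and $f\in\mathbb Q^U$, such that the solutions of RP$(U,f)$ are in bijection with those of the instance.*

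*Proof.* *Step 1: The tree.* Let

$$\mathcal S=\{(x,6j):1\le x\le2s+1,\ 1\le j\le s\}\ \cup\ \{(2s+1,y):6\le y\le6s\}.$$

This is a comb, which we root at $o=(2s+1,6s)$. Choose distinct nodes $v_1,\dots,v_k$ among the points $(2i-1,6j)$ with $1\le i,j\le s$. Attach to $v_i$ an upper and a lower *arm*, consisting of

$$b_i^\pm=v_i\pm e_2,\qquad t_i^\pm=v_i\pm2e_2.$$

If $a_N=0$, omit the upper arms and all statements about them below.

These nodes induce a tree $\mathcal T$ in the mesh. We call the $t_i^\pm$ *tips* and its other nodes *inner*. Put $U=\mathcal T\cup\{o+e_1,o+e_2\}$. Within $U$, the two extra nodes are adjacent only to $o$.

Write $\hat v$ for the parent of $v\ne o$ in $\mathcal T$. The entry $M_{\hat vv}$ is $a_W$, $a_S$ or, on an upper arm, $a_N$. In every case it is nonzero.

For a subtree $C\ni o$, let $\gamma^C$ be row $o$ of $M_C^{-1}$. There is only one path $P$ from $v$ to $o$, so expansion of the cofactor gives

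$$\gamma^C_v=\frac{\det M_{C\setminus P}}{\det M_C}\prod_{x\in P\setminus\{o\}}(-M_{\hat xx})\ne0,\qquad v\in C, \tag{4.4}$$

where an empty determinant is 1. The path from $v_i$ has an even number of vertical steps, so $\gamma^C_{v_i}>0$ by (4.1).

For $\xi\in\{0,1\}^k$, let $C(\xi)$ consist of all inner nodes, the tips $t_i^-$ with $\xi_i=1$, and the tips $t_i^+$ with $\xi_i=0$. Put $\sigma=a_Sa_N$. Then $1-\sigma>0$, since it is a principal minor. Eliminating the arms from $M_{C(\xi)}$ changes the diagonal entry at $v_i$ to

$$1-\sigma-\frac{\sigma}{1-\sigma}$$

for either value of $\xi_i$, and changes nothing else. The Schur complement $\Sigma$ on $\mathcal S$ is thus independent of $\xi$. So are the numbers

$$\gamma_i:=\gamma^{C(\xi)}_{v_i}=(\Sigma^{-1})_{ov_i}>0.$$

*Step 2: The data.* Put $h_i=c_i/\gamma_i$, $h=\sum_ih_i$, $\nu=|U|$, $\Gamma=\Gamma_\nu$ and

$$K=\lceil c_0\Gamma^2(\nu+h+T)\rceil,$$

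where $c_0$ is a sufficiently large integer depending only on the stencil. Let $H_i=K^i$ if $a_N\ne0$, and $H_i=0$ otherwise.

Define $Z,Y\in\mathbb Q^{\mathcal T}$ as follows. At the inner nodes, $Y=0$ and $Z$ takes distinct values among $K^{k+1},\dots,K^{k+\nu}$. At the tips,

$$Z_{t_i^+}=\frac{H_i}{a_N^2},\qquad Y_{t_i^+}=0,\qquad Z_{t_i^-}=0,\qquad Y_{t_i^-}=\frac{(1-\sigma)(H_i+h_i)}{a_S^2}.$$

Set

$$f|_{\mathcal T}=M_{\mathcal T}Z+Y,\qquad f_{o+e_1}=a_W(Z_o+T),\qquad f_{o+e_2}=a_S(Z_o+T).$$

All these numbers can be computed in polynomial time.

The rows of the two extra nodes require

$$a_W(Z_o+T-z_o)\ge z_{o+e_1}\ge0,\qquad a_S(Z_o+T-z_o)\ge z_{o+e_2}\ge0.$$

By (4.1), they hold exactly when $z_o=Z_o+T$ and $z_{o+e_1}=z_{o+e_2}=0$. It remains to determine the solutions of RP$(\mathcal T,f|_{\mathcal T})$ for which $y:=z-Z$ satisfies $y_o=T$.

*Step 3: Every such solution gives a subset.* Let $C$ be the connected component of $o$ in the support of $z$. On $C$ we have $w=0$, that is, $M_{\mathcal T}y=Y$. At a node $v\notin C$ with $\hat v\in C$ we have $y_v=-Z_v$. Hence

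$$T=\sum_{v\in C}\gamma^C_vY_v+\sum_{v\notin C,\ \hat v\in C}\gamma^C_{\hat v}M_{\hat vv}Z_v.$$

Let $\partial$ be the set of inner nodes in the second sum. Let $\xi_i$ be the indicator of $t_i^-\in C$, and let $\eta_i$ be the indicator that $b_i^+\in C$ and $t_i^+\notin C$. We take $\eta_i=0$ when there is no upper arm. By (4.4),

$$\gamma^C_{t_i^-}=\frac{a_S^2}{1-\sigma}\gamma^C_{v_i}\quad\text{if }\xi_i=1,\qquad\qquad \gamma^C_{b_i^+}=-a_N\gamma^C_{v_i}\quad\text{if }\eta_i=1.$$

Consequently

$$T=\sum_{v\in\partial}\gamma^C_{\hat v}M_{\hat vv}Z_v+\sum_{v_i\in C}\gamma^C_{v_i}(\xi_i-\eta_i)H_i+\sum_{v_i\in C}\gamma^C_{v_i}\xi_ih_i. \tag{4.5}$$

The first two sums contain at most $\nu$ nonzero terms. These are multiples of distinct positive powers of $K$. By (4.2) and (4.4), their coefficients have modulus in $[(\Delta\Gamma)^{-1},R\Gamma]$. If there were such a term and $K^j$ were the highest power present, then

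$$\frac{K^j}{\Delta\Gamma}\le\nu R\Gamma K^{j-1}+\Gamma h+T,$$

which is false for $c_0>\Delta R$. Thus $\partial=\emptyset$, and $\xi=\eta$ when $a_N\ne0$.

It follows that $C=C(\xi)$, and (4.5) becomes $T=\sum_ic_i\xi_i$. Every other node of $\mathcal T$ is adjacent to $C(\xi)$, so the support of $z$ is exactly $C(\xi)$. In particular, $\xi$ determines $z$.

*Step 4: Every subset gives a solution.* Suppose that $\sum_ic_i\xi_i=T$. Define $z$ by $w=0$ on $C(\xi)$ and $z=0$ elsewhere. Elimination of the arms shows that $\Sigma y|_{\mathcal S}$ equals $\xi_ih_i$ at $v_i$ and zero elsewhere. Hence $y_o=T$, and $|y_v|\le\Gamma h$ on $\mathcal S$. Put

$$\alpha_i=Y_{t_i^-}+a_N^2y_{v_i},\qquad \beta_i=(1-\sigma)Z_{t_i^+}+a_S^2y_{v_i}.$$

Back substitution gives

$$w_{t_i^-}=\alpha_i,\quad z_{t_i^+}=\frac{\beta_i}{1-\sigma}\quad(\xi_i=0),\qquad\quad z_{t_i^-}=\frac{\alpha_i}{1-\sigma},\quad w_{t_i^+}=\beta_i\quad(\xi_i=1).$$

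If $a_N\ne0$, then $H_i\ge K\ge c_0\Gamma h$, so $\alpha_i,\beta_i>0$ for large $c_0$. If $a_N=0$, then $\alpha_i=h_i/a_S^2>0$.

These formulas and the rows of the $b_i^\pm$ also give $\|y\|_\infty\le c(K^k+\Gamma h)$, with $c$ depending only on the stencil. For large $c_0$ this is less than $K^{k+1}$, so $z>0$ at all inner nodes. Thus $z$ is a solution with support $C(\xi)$. □

**Theorem 4.1.** *Assume (A), and fix an admissible, mixed, two-dimensional stencil. Deciding from $q$ whether ICP$(q,M)$ has a solution is NP-complete. It can be done in time $2^{O(n)}\ell^{O(1)}$, and under ETH it cannot be done in time $2^{o(n)}\ell^{O(1)}$.*

*Proof.* Membership in NP and the upper bound were shown at (3.1). Lemmas 4.1 and 4.2 reduce Subset Sum with $k$ numbers to an instance with $n=(6\lceil\sqrt k\rceil+4)^2=O(k)$. Now apply Lemma 2.2. □

Theorems 3.1 and 4.1 together cover every admissible stencil. They give two exact thresholds.

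**Corollary 4.1.** *(a) Fix an admissible, mixed, two-dimensional stencil. If $\mu$ has Lipschitz constant less than 1, then ICP$(q,M)$ has a unique solution for every $q$. For every $\lambda>1$, solvability is NP-complete for the obstacle $m(u)=\lambda u$, for which $N=\lambda I$.*

*(b) Assume (A), and take the central-difference convection–diffusion stencil*

$$d=4,\qquad a_W=a_S=-1-\beta,\qquad a_E=a_N=-1+\beta,$$

*with a fixed rational cell Péclet number $\beta\ge0$. Solvability is decidable in polynomial time for $\beta\le1$ and is NP-complete for $\beta>1$.*

*Proof.* (a) If $\mu$ is a contraction, then $g$ is strictly increasing and has one zero $t_0$. Lemma 2.1(2) applies with $b=t_0\mathbf 1$. The second assertion is Theorem 4.1.

(b) The symmetric part of $M$ is the five-point Laplacian, so the stencil is admissible. It is two-dimensional, and it is mixed exactly when $\beta>1$. □

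## 5. Results for the Test Problems

Let $\mu(t)=t^3$. Example 5.1 of Ref. [13] uses the five-point Laplacian, and is covered for every $q$ by Theorem 3.1. Example 5.2 there uses

$$d=4,\qquad a_W=a_S=-\tfrac32,\qquad a_E=a_N=\tfrac12. \tag{5.1}$$

This matrix is irreducibly diagonally dominant, hence an $H_+$-matrix, and Theorem 4.1 applies.

The proof of that theorem uses numbers with polynomially many digits. We now show that for (5.1) the difficulty persists at fixed precision. We use the residual

$$\operatorname{res}(u)=\|\min(u-m(u),\,Mu+q)\|_\infty,$$

which vanishes exactly at solutions. The scalar product in (1.1) is unsuitable on its own, because it vanishes at $u=0$ for every $q$. Let

$$Q=500\cdot\{-1,0,1,2,8,140\}.$$

**Theorem 5.1.** *Let $M$ be given by (5.1) and let $\mu(t)=t^3$. From a 3-SAT formula with $k$ clauses, one can compute in polynomial time $p=O(k)$ and $q\in Q^n$ such that:*

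*(a) if the formula is satisfiable, then ICP$(q,M)$ has a solution in $\{0,-1000\}^n$;*

*(b) if it is not, then $\operatorname{res}(u)>1$ for every $u\in\mathbb R^n$.*

*Proof.* *Step 1: An orientation problem.* We pass through a version of the constraint graphs of Hearn & Demaine [9]. Take the formula and drawing from Lemma 2.3. Repeatedly delete any variable that does not occur with both signs, together with its clauses. Each remaining variable has degree two or three. A variable of degree three, called a *splitter*, has one exceptional occurrence whose sign differs from the other two.

Refine the grid by a constant factor. Reroute the paths in a small box around each splitter, so that the exceptional path leaves to the west and the other two leave to the east and north. This is possible because the latter two can be assigned to match the cyclic order, and there are only finitely many local configurations. Refine once more by a factor of two, so that no unit square has more than two sides in the drawing.

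Let $G$ be the resulting subgraph of the grid, with every grid point of the drawing regarded as a vertex. Call an orientation of $G$ *good* if

- at each splitter, the western edge is incoming or both other edges are incoming;
- every other vertex has an incoming edge.

A satisfying assignment gives a good orientation: direct a path towards its clause if its literal is true, and towards its variable otherwise. Conversely, in a good orientation, a path that is incoming at its clause is directed towards that clause throughout. No variable has outgoing paths of both signs, so the literals of these paths can all be made true. Thus a good orientation exists exactly when the formula is satisfiable.

*Step 2: The data.* Place $G$ inside $V_p$ by doubling its coordinates. The *level* of a node $(x,y)$ is $x+y$, and we call the node even or odd according to its level. The midpoints of the edges of $G$ are odd, and are called *wire nodes*. All other odd nodes are called *blocked*.

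For an even node $v$, let $i_v$ count the wire nodes immediately west and south of it, and let $j_v$ count those immediately east and north. Put $q=500f$, where

$$f_v=\begin{cases}8&\text{at wire nodes},\\140&\text{at blocked nodes},\\0&\text{at splitters},\\ j_v-1&\text{at the other vertices of }G,\\ j_v&\text{at the other even nodes.}\end{cases}$$

We have $i_v+j_v\le3$ at vertices of $G$, and $i_v+j_v\le2$ at the other even nodes. In particular, $f_v\le0$ when $i_v=2$. Hence

$$f_v\le2,\qquad f_v+7i_v\le14\qquad(v\text{ even}). \tag{5.2}$$

For $u=-1000z$ we have $Mu+q=500w$, where

$$w_v=f_v-8z_v+3(z_{v-e_1}+z_{v-e_2})-(z_{v+e_1}+z_{v+e_2}). \tag{5.3}$$

*Step 3: Proof of (a).* Given a good orientation, put $z=1$ at the wire nodes whose edges point east or north, and $z=0$ elsewhere. At odd nodes, (5.3) gives $w\ge0$, with equality where $z=1$. At an even node $v$,

$$w_v=f_v-j_v+3\,\#\{\text{incoming western or southern edges}\}+\#\{\text{incoming eastern or northern edges}\}$$

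if $v\in G$, and $w_v\ge f_v-j_v=0$ otherwise. Since $f_v-j_v$ is $-2$ at splitters and $-1$ at the other vertices of $G$, we have $w\ge0$ everywhere. As $g(0)=0$ and $g(-1000)>0$, the vector $u=-1000z$ is a solution.

*Step 4: Proof of (b).* Suppose that $\operatorname{res}(u)\le1$. Put $z'=-u/1000$, $w'=(Mu+q)/500$ and $\epsilon=1/500$. Since $g(u_v)\ge-1$ implies $u_v\le2$, we have $z',w'\ge-\epsilon\mathbf 1$. If $z'_v>\epsilon$, then $g(u_v)>6$ and hence $|w'_v|\le\epsilon$. Define

$$(z_v,w_v)=\begin{cases}(z'_v,\,0)&\text{if }z'_v>\epsilon,\\(0,\,\max(w'_v,0))&\text{otherwise.}\end{cases}$$

Then $z,w\ge0$ are complementary. They satisfy (5.3) after each $f_v$ is changed by at most $17\epsilon<0.05$.

We claim that $z=0$ at blocked nodes and $z\le7/3$ at wire nodes. Suppose this holds up to the odd level $s$, which is vacuous for $s=1$. By (5.2) and (5.3), every node $v$ of level $s+1$ satisfies

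$$8z_v+z_{v+e_1}+z_{v+e_2}\le14.05.$$

Hence $z\le1.76$ on level $s+1$. Every node of level $s+2$ has a neighbour on level $s+1$, so $z\le14.05$ on level $s+2$. On level $s+3$ it follows that

$$z\le(2.05+6\cdot14.05)/8<10.8.$$

A blocked node of level $s+2$ therefore has

$$w_v\ge139.95-8\cdot14.05-2\cdot10.8>0,$$

so $z_v=0$. A wire node of that level has $z_v\le(8.05+6\cdot1.76)/8<7/3$. This proves the claim, and also shows that $z\le1.76$ at all even nodes.

A wire node with $z_v>0$ has $w_v=0$, so

$$z_v\ge(7.95-2\cdot1.76)/8>0.55.$$

Direct the corresponding edges east or north, and all other edges west or south. If a vertex $v$ violates its orientation condition, then $z_{v-e_1}=z_{v-e_2}=0$. At a splitter this gives $w_v\le0.05-0.55<0$. At any other vertex it gives $w_v\le j_v-0.95-0.55j_v<0$, since $j_v\le2$. Both are impossible, so the orientation is good and the formula is satisfiable. □

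**Corollary 5.1.** *For (5.1), $\mu(t)=t^3$ and $q\in Q^n$, solvability is NP-complete. For each fixed $\varepsilon\in(0,1]$, a vector with $\operatorname{res}(u)\le\varepsilon$ can be found in every solvable instance in time $2^{O(\sqrt n)}$. Under ETH, this cannot be done in time $2^{o(\sqrt n)}$.*

*Proof.* Theorem 5.1 gives NP-hardness. Since $\sqrt n=O(k)$, a faster search algorithm could be run for its allotted time and its output tested, deciding 3-SAT in time $2^{o(k)}$. This contradicts ETH [12].

For the upper bound, let $u^*$ be a solution, so that $u^*\le\mathbf 1$. If its minimum is $-t<0$, the corresponding row gives $0\le-4t+3t+1+\|q\|_\infty$. All components therefore lie in a fixed interval. On the corresponding cube, $\operatorname{res}$ is Lipschitz in the maximum norm, uniformly in $n$.

Consequently some $u$ with components in a fixed finite rational set has $\operatorname{res}(u)\le\varepsilon$. Each component of the residual involves only three consecutive mesh lines. Dynamic programming over pairs of lines finds such a $u$ in time $2^{O(p)}$. □

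Finally, we show that these instances are not hard because of a local instability. Let $M=F_s-G_s$, $s=1,\dots,\varsigma$, be splittings, and let $E_s\ge0$ be diagonal matrices with $\sum_sE_s=I$. Let $\Omega$ be a positive diagonal matrix and $r>0$. With $\psi=m(u^k)$, an outer step of the MSM method [13] with $J\ge1$ inner sweeps is

$$\begin{aligned}
x^0&=\tfrac r2\big(u^k-\Omega^{-1}(Mu^k+q)-\psi\big),\\
x^{j+1}&=\sum_sE_s(\Omega+F_s)^{-1}\big[G_sx^j+(\Omega-M)|x^j|-r(M\psi+q)\big],\\
u^{k+1}&=\tfrac1r(|x^J|+x^J)+\psi.
\end{aligned}$$

**Theorem 5.2.** *Let $M$ be an $H_+$-matrix and $\mu(t)=t^3$. Suppose that $\Omega\ge\operatorname{diag}(M)$ and $\langle M\rangle=\langle F_s\rangle-|G_s|$ for all $s$. If $u^*$ is a solution with no component equal to $\pm1$, then the MSM method converges linearly to $u^*$ from all sufficiently close initial vectors, for any positive numbers of inner sweeps. This applies in particular to the solutions in Theorem 5.1(a).*

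*Proof.* In terms of $y^j=2x^j/r+\psi$, the step becomes

$$\begin{aligned}
y^0&=u^k-\Omega^{-1}(Mu^k+q),\\
y^{j+1}&=\sum_sE_s(\Omega+F_s)^{-1}\big[G_sy^j+(\Omega-M)(\psi+|y^j-\psi|)-2q\big],\\
u^{k+1}&=\max(y^J,\psi).
\end{aligned}$$

For $u^k=u^*$, all $y^j$ equal $y^*=u^*-\Omega^{-1}(Mu^*+q)$.

Each $\Omega+F_s$ is an $H_+$-matrix. As in Ref. [2], consider the nonnegative matrices

$$|I-\Omega^{-1}M|=I-\Omega^{-1}\langle M\rangle$$

and

$$\sum_sE_s(\Omega+\langle F_s\rangle)^{-1}(|G_s|+|\Omega-M|)=I-2\sum_sE_s(\Omega+\langle F_s\rangle)^{-1}\langle M\rangle.$$

Both map $\chi=\langle M\rangle^{-1}\mathbf 1>0$ to a strictly smaller vector. In the norm $\|x\|=\max_v|x_v|/\chi_v$, they are therefore bounded by some $\theta<1$.

Let $\eta=\|u^k-u^*\|$ be small, and suppose that $\|y^j-y^*\|\le\eta$, as is true for $j=0$. Where $g(u_v^*)>0$, we have $y_v^*=u_v^*>\mu(u_v^*)$ and hence $y_v^j>\psi_v$. At these nodes, $\psi_v$ drops out of both $\psi+|y^j-\psi|$ and $\max(y^j,\psi)$. At all other nodes $u_v^*=0$, so $\psi_v=O(\eta^3)$. Thus

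$$\|y^{j+1}-y^*\|\le\theta\eta+O(\eta^3)\le\eta,$$

with a constant independent of $j$. Induction on $j$ gives $\|u^{k+1}-u^*\|\le\theta\eta+O(\eta^3)$, which proves the assertion. □

## 6. Conclusion

We have classified the complexity of the implicit complementarity problem for all admissible five-point stencils and all obstacles satisfying (A). Of the two cubic test problems of Li and Hong, the first can be solved in polynomial time for every $q$. For the second, the MSM method has the local convergence described in Theorem 5.2, but no method has a global polynomial-time guarantee unless P = NP. Under ETH, the exponents $n$ for exact solvability and $\sqrt n$ for fixed accuracy with $q\in Q^n$ are optimal up to constant factors. The fixed-accuracy result has been proved only for the stencil (5.1), and we leave open whether it holds for every hard stencil.

## References

[1] Z-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numerical Linear Algebra with Applications **17**, 917-933 (2010).

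[2] Z-Z. Bai and L-L. Zhang, *Modulus-based synchronous multisplitting iteration methods for linear complementarity problems*, Numerical Linear Algebra with Applications **20**, 425-439 (2013).

[3] M. de Berg, H.L. Bodlaender, S. Kisfaludi-Bak, D. Marx and T.C. van der Zanden, *A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs*, arXiv:1803.10633 (2018).

[4] S-J. Chung, *NP-completeness of the linear complementarity problem*, Journal of Optimization Theory and Applications **60**, 393-399 (1989).

[5] T.H. Cormen, C.E. Leiserson, R.L. Rivest and C. Stein, *Introduction to Algorithms*, 3rd edition, MIT Press (2009).

[6] R.W. Cottle, J-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

[7] A. Frommer and D.B. Szyld, *H-splittings and two-stage iterative methods*, Numerische Mathematik **63**, 345-356 (1992).

[8] B. Gärtner and M. Sprecher, *A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem*, arXiv:1112.0217 (2011).

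[9] R.A. Hearn and E.D. Demaine, *Games, Puzzles, and Computation*, A K Peters (2009).

[10] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi and P.M. Pardalos, *An overview of absolute value equations: From theory to solution methods and challenges*, arXiv:2404.06319 (2024).

[11] J-T. Hong and C-L. Li, *Modulus-based matrix splitting iteration methods for a class of implicit complementarity problems*, Numerical Linear Algebra with Applications **23**, 629-641 (2016).

[12] R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, Journal of Computer and System Sciences **63**, 512-530 (2001).

[13] C-L. Li and J-T. Hong, *Modulus-based synchronous multisplitting iteration methods for an implicit complementarity problem*, East Asian Journal on Applied Mathematics **7**, 363-375 (2017).

[14] J-S. Pang, *The implicit complementarity problem*, in *Nonlinear Programming 4*, Academic Press, 487-518 (1981).

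[15] H. Sumita, N. Kakimura and K. Makino, *The linear complementarity problems with a few variables per constraint*, Mathematics of Operations Research **40**, 1015-1026 (2015).

[16] A. Wang, Y. Cao and Q. Shi, *Convergence analysis of modulus-based matrix splitting iterative methods for implicit complementarity problems*, Journal of Inequalities and Applications (2018), doi:10.1186/s13660-017-1593-7.
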